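\documentclass[aps,prr,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Memory capacity and nonlinear computational capability of reservoir recurrent neural networks obey a common logarithmic scaling law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The design of a reservoir computer depends on how many neurons must be read out to perform a given computation. Simulations of random recurrent neural networks (RNNs) show that memory capacity grows sublinearly with the number $L$ of readout neurons while nonlinear capacities appear degree by degree, but the law behind these curves has remained unknown. In this paper, we derive it rigorously for sparse readout and inputs of order one. First, for binary inputs, we prove that every delayed parity task of odd degree has a sharp readout threshold, determined by the gaps between its delays. As a consequence, the information processing capacity of each odd degree $D$ is asymptotic to $\theta^{(D-1)/2}MC^D/D!$, where the memory capacity $MC$ is asymptotic to a constant times $\log L$ and $1/2\le\theta\le1$. This holds for ordered, critical, chaotic, and noisy networks. Below its threshold, the capacity of a task rises with an exponent larger than one exactly when the network is noise-free and ordered. Next, for Gaussian inputs, we prove that the degree-$D$ capacity is of order $(\log L)^D$ for error-function networks at all parameter values and for noise-free $\tanh$ networks with gain at most one. Thus, at large $L$, the memory depth of a random reservoir determines the order of its capacity in every degree.
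\end{abstract}

\maketitle

\section{Introduction}

Reservoir computing (RC) processes a time series by feeding it to a fixed dynamical system and training a linear readout~\cite{Jaeger2001,Maass2002}. Its performance is commonly measured by the memory capacity $MC$~\cite{Jaeger2002} and by the information processing capacity $IPC_D$, which counts the degree-$D$ polynomials of past inputs that the readout can reproduce~\cite{Dambre2012}. With $L$ readout units, these capacities sum to at most $L$. The bound does not say how the total is divided among degrees, or how large $L$ must be for a particular task.

Takasu and Aoyagi~\cite{Takasu2025} posed this problem for a random RNN of $N\gg L$ neurons. Mean-field theories that omit neuronal correlations~\cite{Toyoizumi2011,Schuecker2018,Haruna2019} give capacities proportional to $L$. By restoring the correlations perturbatively, Takasu and Aoyagi obtained a sublinear memory capacity for inputs of variance $O(1/L)$. For inputs of order one, they found numerically that higher degrees emerge in sequence, each with a supralinear onset, and they left the theory of $IPC_D$ open.

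Other work addresses parts of the problem. Mean-field arguments and simulations indicate that the memory of some random networks is logarithmic in their size~\cite{Busing2010,Wallace2013}. The general rigorous bounds are linear in the number of neurons~\cite{Gonon2020}, and in a fixed network the memory capacity depends strongly on the input scale~\cite{Ballarin2025}. Capacity has been related to the spectrum of the readout features~\cite{Hu2023}, and recent simulations place higher degrees in modes of smaller variance~\cite{Abdalla2026}. Cavity calculations describe the covariance of nonlinear random networks~\cite{Clark2023,Clark2026}. To our knowledge, none of these studies determines the growth of $IPC_D$ with $L$ for any $D\ge3$, or proves matching bounds for $MC$ in a sigmoid network driven at order one.

In this study, we determine the growth of all degrees. We first reduce the finite network to the spectrum of a kernel on input histories (Proposition~\ref{prop}). For binary inputs, we compute the relevant part of this spectrum and obtain the readout threshold of each task and the exact asymptotics of $IPC_D$ (Theorem~\ref{thm1}). For Gaussian inputs, the gain of the network fluctuates with the input, and we show that a linear readout can cancel these fluctuations at a bounded average cost per time step (Theorem~\ref{thm2}).

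\section{Model setup}

We use the network of Ref.~\cite{Takasu2025},
\begin{equation}\label{model}
x_i(t)=\sum_{j=1}^N J_{ij}\phi(x_j(t-1))+u_is_t+\xi_i(t),\qquad t=1,\dots,T,
\end{equation}
with independent $J_{ij}\sim\mathcal N(0,g^2/N)$, $u_i\sim\mathcal N(0,1)$, $\xi_i(t)\sim\mathcal N(0,\sigma_n^2)$, and $x_i(0)\sim\mathcal N(0,q_0)$. The activation $\phi$ is odd and concave on $[0,\infty)$, all its derivatives exist and are bounded, and $\phi'>0$, $\phi'(0)=1$, $\phi(\infty)=1$. The inputs $s_t$ are i.i.d., and are either {\it binary} (uniform on $\pm\sigma_s$) or {\it Gaussian} ($\mathcal N(0,\sigma_s^2)$). The parameters $g,\sigma_s>0$ and $\sigma_n\ge0$ are fixed.

Angular brackets denote the average over $\omega=(s,\xi,x(0))$ at fixed weights, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the associated inner product and norm. Square brackets and $\Pr$ refer to the weights. The readout consists of $x_1(T),\dots,x_L(T)$. All limits are taken in the {\it sparse-readout regime}
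\begin{equation}\label{regime}
L\to\infty,\qquad A\log L\le T\le A^{-1}\log N,
\end{equation}
where $A$ is any sufficiently large constant depending on the model. The washout time $T$ is therefore longer than the memory that we will find, and $L$ may be as large as a small power of $N$. For $g<1/2$, the results in probability also hold for infinite time averages (Appendix~\ref{A4}).

The letters $B<\infty$ and $\rho<1$ denote positive constants that may change from line to line and do not depend on $N,L,T,A$. We write $Z,Z'$ for independent standard Gaussian variables.

\section{Information processing capacity}

Let $\Pi$ be the orthogonal projection onto the span of the $L$ readout variables. The capacity for a target $f$ with $\|f\|=1$ is
\begin{equation}
C_L[f]=1-\min_{w}\Big\|f-\sum_{i\le L}w_ix_i(T)\Big\|^2=\|\Pi f\|^2 .
\end{equation}
We obtain $IPC_D$ by summing $C_L$ over the orthonormal polynomial tasks of degree $D$, and $MC=IPC_1$. For Gaussian inputs, the tasks are products of normalized Hermite polynomials of the variables $s_{T-d}/\sigma_s$. For binary inputs, they are the delayed parities, a standard benchmark in RC~\cite{Bertschinger2004}:
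\begin{equation}
\chi_S=\prod_{d\in S}\frac{s_{T-d}}{\sigma_s},\qquad S=\{d_1<\dots<d_D\}.
\end{equation}
The symmetry $\omega\to-\omega$ makes all even degrees vanish. The current input enters $x(T)$ linearly, so a task of degree $D\ge3$ that involves delay $0$ also has zero capacity.

\section{Theoretical analysis of capacity}

Define
\begin{equation}
b_k(q)=\E\,\phi^{(k)}(\sqrt q Z),\qquad R(q)=\sigma_n^2+g^2\E\,\phi(\sqrt qZ)^2 .
\end{equation}
The coefficient $b_k$ vanishes for even $k$. For $q>0$, we have $b_1(q)>0$ and $b_3(q)=q^{-1/2}\E[Z\phi''(\sqrt qZ)]<0$. Consider two copies of the network with the same weights, inputs $s$ and $s'$, and independent noise and initial states. The mean-field equations for their variance and covariance are
\begin{equation}\label{kernel}
q_t=s_t^2+R(q_{t-1}),\qquad
K_t(s,s')=s_ts_t'+g^2\sum_{k\ge1}\frac{b_k(q_{t-1})b_k(q'_{t-1})}{k!}K_{t-1}(s,s')^k,\qquad K_0=0 .
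\end{equation}
By Mehler's formula, the series equals $\E\,\phi(X)\phi(X')$ for centered Gaussian variables with variances $q_{t-1},q'_{t-1}$ and covariance $K_{t-1}$. This is the recurrent kernel of Hermans and Schrauwen~\cite{Hermans2012}.

We regard $K=K_T$ as an integral operator with respect to the input distribution. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, and put
\begin{equation}
\tau_M=\langle q_T\rangle-\sum_{j\le M}\lambda_j .
\end{equation}
This is the variance outside the $M$ leading modes. It includes noise, chaotic variability, and all weaker input-driven modes. The following result shows that it acts as an effective noise even in a deterministic network.

\begin{proposition}\label{prop}
Suppose there is a constant $B_0$ such that $\tau_{4L}\ge L^{-B_0}$ for large $L$ and all $T\ge B_0\log L$. In the regime \eqref{regime}, there is an event $\cE$ with $\Pr(\cE^c)\le3N^{-1/20}+2e^{-L/8}$ such that every function $f$ of the inputs with $\|f\|\le1$ satisfies
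\begin{align}
\big[1_\cE\|\Pi f\|^2\big]&\le \frac{64L}{\tau_{4L}}\langle f,Kf\rangle+N^{-1/4},\label{up}\\
\big[1_\cE\|(1-\Pi)f\|^2\big]&\le\big\langle f,\kappa(K+\kappa)^{-1}f\big\rangle+N^{-1/4},\qquad \kappa=\frac{8\tau_{\lfloor L/2\rfloor}}{L}.\label{low}
\end{align}
\end{proposition}

The proof, given in Appendix~\ref{appA}, uses a cavity construction with explicit errors. It remains to locate the tasks in the spectrum of $K$.

\section{Two decay rates shape the scaling of all degrees}

Let the inputs be binary, and let $q_0=q$ solve $q=\sigma_s^2+R(q)$, so that $q_t=q$ for all $t$. Put
\begin{equation}
a=\sigma_s^2,\qquad F(y)=g^2\sum_k\frac{b_k(q)^2}{k!}y^k,\qquad F_\pm=F\pm a,
\end{equation}
and define two operators on functions of $y$:
\begin{equation}
P\psi=\tfrac12(\psi\circ F_++\psi\circ F_-),\qquad Q\psi=\tfrac12(\psi\circ F_+-\psi\circ F_-).
\end{equation}
For $r=1,2$, let $u_{r,n}$ be the coefficient of $y^r$ in $P^ny^r$. We will show that the rates
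\begin{equation}
\gamma_r=-\lim_{n\to\infty}n^{-1}\log u_{r,n}
\end{equation}
exist and satisfy $0<\gamma_1\le\gamma_2\le2\gamma_1$. The {\it cost} of a task of odd degree with $d_1\ge1$ weights its gaps alternately by the two rates:
\begin{equation}
\Gamma(S)=\gamma_1d_1+\gamma_2(d_2-d_1)+\gamma_1(d_3-d_2)+\dots+\gamma_1(d_D-d_{D-1}).
\end{equation}
The alternation has a simple origin. An odd activation can carry a product of an odd number of inputs as one signal, whereas a product of an even number must be carried as two signals until another input arrives.

\begin{theorem}\label{thm1}
For binary inputs and any $g,\sigma_s>0$ and $\sigma_n\ge0$, there is a constant $\beta\ge1$ such that the following statements hold in the regime \eqref{regime}, for each odd $D$ and each $\varepsilon>0$. Here $S$ ranges over sets of $D$ positive delays.

(a) Uniformly over $d_D\le A\log L$,
\begin{equation}\label{rise}
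\big[C_L[\chi_S]\big]=L^{o(1)}\min\{1,\,L^\beta e^{-\Gamma(S)}\}.
\end{equation}

(b) With probability tending to one, every task with $\Gamma(S)\le(1-\varepsilon)\beta\log L$ has capacity at least $1-\varepsilon$, and the tasks with $\Gamma(S)\ge(1+\varepsilon)\beta\log L$ have total capacity at most $\varepsilon$.

(c) With ratios tending to one in probability,
\begin{equation}\label{law}
MC\sim\frac{\beta\log L}{\gamma_1},\qquad
IPC_D\sim\Big(\frac{\gamma_1}{\gamma_2}\Big)^{(D-1)/2}\frac{MC^D}{D!}.
\end{equation}

Moreover, $\beta>1$ if $\sigma_n=0$ and $g^2\E\,\phi'(\sqrt qZ)^2<1$, and $\beta=1$ otherwise.
\end{theorem}

The condition for $\beta>1$ is the mean-field condition for a noise-free network to be ordered~\cite{Molgedey1992}. In that phase, Eq.~\eqref{rise} gives a supralinear rise toward the threshold $L\approx e^{\Gamma(S)/\beta}$. Equation~\eqref{law} shows that, in every phase, each odd degree eventually overtakes all lower ones.

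The kernel depends only on the products $s_ts'_t$, so each $\chi_S$ is an eigenfunction. We denote its eigenvalue by $\lambda_S$. The theorem rests on two lemmas, proved in Appendix~\ref{appB}.

\begin{lemma}\label{lem1}
The rates exist and satisfy $0<\gamma_1\le\gamma_2\le2\gamma_1<\infty$. For fixed odd $D$, uniformly over $1\le d_1<\dots<d_D<T$, we have $\log\lambda_S=-\Gamma(S)+o(d_D)+O(1)$.
\end{lemma}

\begin{lemma}\label{lem2}
There is a constant $\beta$, with the dichotomy stated in Theorem~\ref{thm1}, such that $\tau_M=M^{1-\beta+o(1)}$ as $M\to\infty$, uniformly over $T\ge B\log M$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm1}]
By Lemma~\ref{lem2}, Proposition~\ref{prop} applies, and both $\kappa$ and $\tau_{4L}/L$ equal $L^{-\beta+o(1)}$. For $f=\chi_S$, the main terms in Eqs.~\eqref{up} and \eqref{low} are $\lambda_SL^{\beta+o(1)}$ and $\kappa/(\lambda_S+\kappa)$. If $d_D\le A\log L$, then Lemma~\ref{lem1} gives $\lambda_S=e^{-\Gamma(S)}L^{o(1)}\ge L^{-2\gamma_2A}$. Since $N\ge L^{A^2}$, the terms $N^{-1/4}$ and $\Pr(\cE^c)$ are negligible in comparison. This proves (a).

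Counting the gaps as lattice points in a simplex gives
\begin{equation}\label{count}
\#\{S:\Gamma(S)\le x\}\sim\frac{x^D}{D!\,\gamma_1^{(D+1)/2}\gamma_2^{(D-1)/2}}\qquad(x\to\infty).
\end{equation}
Sum Eq.~\eqref{low} over the tasks with $\Gamma\le(1-\varepsilon)\beta\log L$, and Eq.~\eqref{up} over those with $\Gamma\ge(1+\varepsilon)\beta\log L$. By Lemma~\ref{lem1} and Eq.~\eqref{count}, each sum is at most $L^{-\varepsilon\beta+o(1)}+T^DN^{-1/4}$, which tends to zero. Markov's inequality gives (b). Finally, (c) follows from (b) and Eq.~\eqref{count}, because each capacity lies in $[0,1]$ and $\varepsilon$ is arbitrary.
\end{proof}

\section{Persistence of the scaling law for Gaussian inputs}

For Gaussian inputs, $q_t$ fluctuates and the tasks are no longer eigenfunctions. An input that has traveled $d$ steps is multiplied by a product of $d$ random gains, and the linear readout has to undo this product. We prove that it can do so in two settings.

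\begin{itemize}
\item[(H1)] $\phi(x)=\int_0^xe^{-\pi t^2/4}dt$, with arbitrary $g,\sigma_s,\sigma_n$. The initial variance $q_0=q_*$ is the largest fixed point of $R$.
\item[(H2)] $\phi'$ is a positive definite function, $\sigma_n=0$, $q_0=q_*=0$, and $g^2\E\,\phi'(\sigma_sZZ')^2<1$. This includes $\phi=\tanh$ for every $g\le1$ and every $\sigma_s$.
\end{itemize}

\begin{theorem}\label{thm2}
For Gaussian inputs, there are constants $c_1,c_2,c_3>0$, independent of $D$ and $\varepsilon$, such that the following statements hold in the regime \eqref{regime} with probability tending to one, for each odd $D$ and each $\varepsilon\in(0,1)$.

(a) For every activation and all parameters, the degree-$D$ tasks involving a delay larger than $c_1\log L$ have total capacity at most $\varepsilon$.

(b) Under (H1) or (H2), $C_L[\chi_S]\ge1-\varepsilon$ simultaneously for all sets $S\subset[1,c_2\varepsilon\log L]$ of odd size.

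(c) Under (H1) or (H2),
\begin{equation}
\frac{(c_3\log L)^D}{D!}\le IPC_D\le\frac{(2c_1\log L)^D}{D!}.
\end{equation}
In particular, $MC\asymp\log L$ and $IPC_D\asymp MC^D$.
\end{theorem}

Let $\cH_t$ be the reproducing kernel Hilbert space of $K_t$, with norm $|\cdot|_t$. Appendix~\ref{appC} proves the following two lemmas.

\begin{lemma}\label{lem3}
For Gaussian inputs, $\tau_M\ge M^{-B}$ for $M\ge2$ and $T\ge B\log M$. Every task $f$ whose largest delay is $d$ satisfies $\langle f,Kf\rangle\le B\rho^d$.
\end{lemma}

\begin{lemma}\label{lem4}
Assume (H1) or (H2). For $S\subset[1,d]$ of odd size, $d<T$, and $n>0$, there is $h\in\cH_T$ with
\begin{equation}
|h|\le|\chi_S|\ \text{pointwise},\qquad |h|_T\le B^de^{n},\qquad\|\chi_S-h\|^2\le Bd/n .
\end{equation}
\end{lemma}

To prove Lemma~\ref{lem4}, we write $\chi_S$ as a series of elements of $\cH_T$ that all have the sign of $\chi_S$. The terms then define a probability distribution, and the series can be truncated using only the mean logarithmic size of a term.

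\begin{proof}[Proof of Theorem~\ref{thm2}]
There are $\binom{d+D}{D}$ tasks of degree $D$ with delays at most $d$. By Eq.~\eqref{up} and Lemma~\ref{lem3}, the total capacity in (a) has mean, on $\cE$, at most
\[
L^B\sum_{d>c_1\log L}\binom{d+D}{D}\rho^d+(T+D)^DN^{-1/4}.
\]
This tends to zero for a sufficiently large $c_1$ that does not depend on $D$.

For (b), use Lemma~\ref{lem4} with $n=\frac18\log L$ and $d=\lfloor c_2\varepsilon\log L\rfloor$. For small $c_2$, we have $\|\chi_S-h\|^2\le\varepsilon/4$, $|h|_T^2\le L^{1/2}$, and $2^d\le L^{1/4}$. Since $h=K^{1/2}v$ with $\|v\|\le|h|_T$, Eq.~\eqref{low} gives
\[
\big[1_\cE\|(1-\Pi)h\|^2\big]\le\kappa|h|_T^2+N^{-1/4}\le BL^{-1/2}.
\]
A union bound shows that $\|(1-\Pi)h\|^2\le\varepsilon/4$ for all $S$ with probability tending to one. This proves (b). Statement (c) follows by counting the tasks in (a) and (b) with $\varepsilon=1/2$.
\end{proof}

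\section{Discussion}

We have shown that memory and nonlinear capacity in a sparsely read random RNN follow one scaling law. For binary inputs, $IPC_D$ lies asymptotically between $2^{-(D-1)/2}MC^D/D!$ and $MC^D/D!$, regardless of the activation, the gain, and the noise. The supralinear growth of $IPC_D$ observed in Ref.~\cite{Takasu2025} must therefore be transient. At large $L$, any fixed set of degrees uses only a polylogarithmic part of the available capacity $L$.

The threshold also gives a design rule. Since $\gamma_1d_D\le\Gamma(S)\le2\gamma_1d_D$, the readout needed for a parity of fixed odd degree lies, to leading exponential order, between that needed to recall its oldest input and the square of that number. Delay is thus the main expense, and nonlinearity at most doubles the exponent.

Our result is consistent with the weak-input theory. Appendix~\ref{appB} gives $F'(0)\le e^{-\gamma_1}\le F'(y_*)$, where $y_*$ is the smallest positive fixed point of $F_+$. If $\sigma_n>0$ and $\sigma_s\to0$, then $y_*\to0$ and $e^{-\gamma_1}\to g^2b_1(q)^2$. This is the decay factor in the memory formula of Ref.~\cite{Takasu2025}.

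Several questions remain open. For Gaussian inputs, we have not identified the leading constants, and for noisy or chaotic $\tanh$ networks we have proved only the upper bound. Our regime excludes extensive readout. For $g\ge1/2$, it also excludes washout times much longer than $\log N$. Finally, the asymptotics are for fixed $D$ and do not describe the curves at small $L$, where supralinear onsets are observed in noisy and chaotic networks as well.

\appendix

\section{REDUCTION TO THE RECURRENT KERNEL}\label{appA}

We prove Proposition~\ref{prop}. The cavity construction is a quantitative version of the one in Refs.~\cite{Clark2023,Takasu2025}. We use the Gaussian Poincar\'e inequality, the Sudakov--Fernique inequality, and two further standard facts.

First, the singular values of an $n\times L$ standard Gaussian matrix, $n\ge L$, are at least $\sqrt n-\sqrt L-r$ except with probability $e^{-r^2/2}$, and at most $\sqrt n+\sqrt L+r$ except with the same probability~\cite{Davidson2001}. In particular, $[(1+\|J\|)^{4T}]\le B^T$ for $T\le N$.

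Second, Gaussian interpolation shows that $\E\,\phi(X)\phi(X')$ is a Lipschitz function of the covariance matrix of a centered Gaussian pair $(X,X')$. This includes singular matrices, because the derivatives of $\phi$ are bounded.

\subsection{Cavity construction}

Fix $\omega$. For $y\in[-1,1]^{L\times T}$, let $z(t;y)$ be the state of the neurons $j>L$ when the outputs $\phi(x_i(t))$, for $i\le L$ and $0\le t<T$, are replaced by $y_i(t)$. The true state corresponds to one particular choice of $y$. The function $z$ does not involve the first $L$ rows of $J$ or $u$. It is $\Lambda$-Lipschitz in $y$, with $\Lambda=(1+\|J^{\rm out}\|)^T$, where $J^{\rm out}$ consists of the remaining rows. For $i\le L$, define
\[
X_i(t)=\sum_{j>L}J_{ij}\phi(z_j(t-1;0))+u_is_t+\xi_i(t).
\]
Then $|x_i(t)-X_i(t)|\le\sum_{j\le L}|J_{ij}|+\sup_y|V(y)|$, where
\[
V(y)=\sum_{j>L}J_{ij}\big\{\phi(z_j(t-1;y))-\phi(z_j(t-1;0))\big\}.
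\]
Given the remaining rows, $V$ is a centered Gaussian process with $V(0)=0$, and its increments have standard deviation at most $g\Lambda|y-y'|/\sqrt N$. Sudakov--Fernique comparison with a linear process bounds the mean of $\sup(\pm V)$ by $g\Lambda LT/\sqrt N$. The Poincar\'e inequality bounds its variance by $g^2\Lambda^2LT/N$. Hence, for every $\omega$,
\begin{equation}\label{cav}
\big[|x_i(t)-X_i(t)|^2\big]\le B^TL^2/N .
\end{equation}

\subsection{Convergence of overlaps}

Fix two input sequences $s^1,s^2$, and let $\E$ average over the weights and over independent noises and initial states. For $\alpha,\alpha'\in\{1,2\}$, put
\[
O_t^{\alpha\alpha'}=\frac{g^2}{N}\sum_j\phi(x_j^\alpha(t))\phi(x_j^{\alpha'}(t)).
\]
Let $\tilde O_t$ be the same sum over $j>L$ with $z(t;0)$ in place of $x(t)$. The Lipschitz bound gives $|O_t-\tilde O_t|\le g^2(L/N+2\Lambda\sqrt{LT/N})$. Let $\bar O_t$ denote the values predicted by Eq.~\eqref{kernel}, and put $\zeta=B^T(1+|s^1|+|s^2|)/\sqrt N$, with Euclidean norms.

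Differentiating Eq.~\eqref{model} with respect to the underlying standard Gaussian variables gives
\[
|\nabla O_t^{\alpha\alpha'}|\le B(1+\|J\|)^T(T+|s^1|+|s^2|)/\sqrt N .
\]
Thus each $O^{\alpha\alpha'}_t$ has standard deviation at most $\zeta$.

To control the mean, use exchangeability to write $\E\,O_t^{\alpha\alpha'}=g^2\E\,\phi(x_1^\alpha(t))\phi(x_1^{\alpha'}(t))$, and apply Eq.~\eqref{cav} with $L=1$. Given the cavity network, $(X_1^1(t),X_1^2(t))$ is centered Gaussian with covariance $\tilde O^{\alpha\alpha'}_{t-1}+s^\alpha_ts^{\alpha'}_t+\sigma_n^2\delta_{\alpha\alpha'}$. Therefore $e_t=\max_{\alpha,\alpha'}|\E\,O^{\alpha\alpha'}_t-\bar O^{\alpha\alpha'}_t|$ satisfies $e_0=0$ and $e_t\le Be_{t-1}+B\zeta$. After increasing $B$ in $\zeta$, we obtain, entrywise and for general $L$,
\begin{equation}\label{overlap}
\E|\tilde O_t-\bar O_t|^2\le L\zeta^2 .
\end{equation}

\subsection{Projection onto Gaussian readouts}

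Condition on the rows of $J$ and $u$ with index larger than $L$. The functions $X_i(T)-\xi_i(T)$ are then i.i.d.\ centered Gaussian elements of $L^2(\omega)$, whose covariance operator $\cK$ has kernel $s_Ts_T'+\tilde O^{12}_{T-1}$. Extend $K$ by zero to $L^2(\omega)$. By Eqs.~\eqref{cav} and \eqref{overlap}, each of
\begin{equation}\label{three}
\|\cK-K\|_{\rm HS},\qquad|{\rm tr}\,\cK+\sigma_n^2-\langle q_T\rangle|,\qquad
\Big(\sum_{i\le L}\|x_i(T)-X_i(T)\|^2\Big)^{1/2}
\end{equation}
has mean at most $B^TL^{3/2}N^{-1/2}$. For large $A$, this is at most $N^{-9/20}$. Thus all three are at most $\eta=N^{-2/5}$, except with probability $3N^{-1/20}$.

The first two bounds concern only the conditioned rows, and we now assume them. Write
\[
X_i(T)=\sum_j\tilde\lambda_j^{1/2}(v_j)_i\,e_j+\xi_i(T),
\]
where $(\tilde\lambda_j,e_j)$ are the ordered eigenpairs of $\cK$ and the $v_j\in\mathbb R^L$ are independent standard Gaussian vectors. The $\xi_i(T)$ are orthogonal to each other and to every $e_j$ with $\tilde\lambda_j>0$. Put $\tilde\tau_M=\sigma_n^2+\sum_{j>M}\tilde\lambda_j$. Weyl's inequality gives $|\tilde\tau_M-\tau_M|\le(M+1)\eta$, so $\tau_M/2\le\tilde\tau_M\le2\tau_M$ for $M\le4L$.

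The Gram matrix of the $X_i(T)$ is $G=\sigma_n^2I+\sum_j\tilde\lambda_jv_jv_j^\top$. Divide the indices into consecutive blocks of length $4L$. In each block, $\sum v_jv_j^\top\succeq(L/4)I$ except with probability $e^{-L/8}$. Give block $k$ the weight $\tilde\lambda_{4Lk}$. These weights sum to at least $(4L)^{-1}\sum_{j>4L}\tilde\lambda_j$. By Markov's inequality, the successful blocks carry at least half of the weight, except with probability $2e^{-L/8}$. In that case,
\begin{equation}\label{gram}
G\succeq(\tilde\tau_{4L}/32)I\succeq(\tau_{4L}/64)I .
\end{equation}
Let $\cE$ be the event on which Eq.~\eqref{gram} and all three bounds in Eq.~\eqref{three} hold. Let $\tilde\Pi$ project onto the span of the $X_i(T)$. On $\cE$, both spans have dimension $L$, and
\[
\|\Pi-\tilde\Pi\|\le\eta/\sqrt{\lambda_{\min}(G)}\le N^{-1/3}.
\]
Moreover, $\|\tilde\Pi f\|^2\le\sum_i\langle X_i(T),f\rangle^2/\lambda_{\min}(G)$, and the numerator has conditional mean $L\langle f,\cK f\rangle\le L(\langle f,Kf\rangle+\eta)$. This proves Eq.~\eqref{up}.

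For Eq.~\eqref{low}, we adapt the randomized range-finder argument~\cite{Halko2011}. Put $M=\lfloor L/2\rfloor$ and fix $j$ with $\tilde\lambda_j>0$. Let $w$ be the projection of $v_j$ onto the orthogonal complement of $\{v_k:k\le M,\ k\ne j\}$. Then
\[
\frac{\sum_iw_iX_i(T)}{\tilde\lambda_j^{1/2}|w|^2}=e_j+p,\qquad p\perp e_j,\qquad
\E\|p\|^2\le\frac{\tilde\tau_M}{\tilde\lambda_j}\E|w|^{-2}\le\frac{\tilde\tau_M}{\tilde\lambda_j(L-M-2)}\le\frac{\kappa}{\tilde\lambda_j}.
\]
Consequently $\|(1-\tilde\Pi)e_j\|^2\le\|p\|^2/(1+\|p\|^2)$. By Jensen's inequality, its mean is at most $\kappa/(\tilde\lambda_j+\kappa)$. The reflection $e_j\to-e_j$ preserves the law of the readouts, so each such $e_j$ is an eigenvector of $\E\tilde\Pi$. It follows that $\E(1-\tilde\Pi)\preceq\kappa(\cK+\kappa)^{-1}$. Replacing $\cK$ by $K$ changes the right side by at most $\eta/\kappa\le N^{-1/3}$ in norm. This proves Eq.~\eqref{low}.

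\subsection{Infinite time averages}\label{A4}

Suppose $2g<\vartheta<1$. With probability tending to one, $\|J\|\le\vartheta$. The network is then a contraction and has a unique stationary solution $x^\infty$, for which time averages equal averages over the inputs and noise by the ergodic theorem.

Take $L\le N^{1/(2A^2)}$ and $T=\lceil A\log L\rceil$, and drive $x$ and $x^\infty$ with the same inputs and noise. By contraction and exchangeability, $\sum_{i\le L}\|x_i^\infty(T)-x_i(T)\|^2$ has mean at most $BL\vartheta^{2T}$ on this event. By Eq.~\eqref{gram}, for large $A$ the two readout projections differ by at most $L^{-2}$ in operator norm with probability tending to one. They then differ by at most $2/L$ in trace norm, which bounds the total change in capacity over any orthonormal family of tasks. Thus Theorem~\ref{thm1}(b,c) and Theorem~\ref{thm2} also hold for $x^\infty$, with all delays included.

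\section{SPECTRUM FOR BINARY INPUTS}\label{appB}

Compositions of kernels are related to branching processes~\cite{Liang2022}, and the diagonalization of neural kernels by parities is well known~\cite{Yang2019}. Here we estimate the eigenvalues when an input enters at every step.

\subsection{Operator representation}

The function $F$ is odd and has nonnegative coefficients, of which the linear and cubic ones are positive. It is smooth on $[-q,q]$, since $F^{(r)}(q)=g^2\E\,\phi^{(r)}(\sqrt qZ)^2$. As $F_+(q)=q-\sigma_n^2$, the map $F_+$ has a smallest positive fixed point $y_*\in(a,q]$. We have $F_+^n(0)\uparrow y_*$ and $m:=F'(y_*)\le1$. Both $F_\pm$ preserve $I=[-y_*,y_*]$. On $I$ we have $F'(0)\le F'\le m$, and $F'<1$ in the interior.

Let $\Phi_n$ be a composition of $n$ maps chosen independently and uniformly from $F_\pm$, so that $P^n\psi=\E\,\psi\circ\Phi_n$. For each $\ell>0$, these maps shrink intervals of length at least $\ell$ by a uniform factor. Hence the diameter of $\Phi_n(I)$ tends to zero uniformly over the choices. Since $\log F'$ is Lipschitz,
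\begin{equation}\label{dist}
\max_I\Phi_n'\le e^{o(n)}\min_I\Phi_n'
\end{equation}
uniformly as well. The points $F_\pm(y)$ differ by $2a<2y_*$, so they cannot both be endpoints of $I$. By compactness, $\max_IP(F')\le\rho<1$, and therefore
\begin{equation}\label{decay}
\E\,\Phi_n'(y)\le\rho^{n-1}\qquad(y\in I).
\end{equation}

Let $\mathcal P$ be the cone of smooth functions on $I$ given by power series with nonnegative coefficients, and write $\psi\succeq\tilde\psi$ if $\psi-\tilde\psi\in\mathcal P$. The binomial theorem shows that $P$ and $Q$ preserve $\mathcal P$, that $P$ preserves parity, and that $Q$ reverses it.

With $\epsilon_d=s_{T-d}s'_{T-d}/a$, Eq.~\eqref{kernel} reads $K=F_{\epsilon_0}\circ\dots\circ F_{\epsilon_{T-1}}(0)$. Its Fourier--Walsh coefficients are
\[
\lambda_S=(W_{T-1}\cdots W_0\,y)(0),\qquad W_d=Q\ \text{for }d\in S,\quad W_d=P\ \text{for }d\notin S .
\]
In particular $\lambda_\emptyset=0$. For $d=\max S$, put $\psi_S=W_{d-1}\cdots W_0\,y$, so that $\lambda_S=(P^{T-1-d}Q\psi_S)(0)$. Since $P1=1$ and $P$ preserves $\mathcal P$, this value lies between $Q\psi_S(0)$ and $\max_I|Q\psi_S|$. Also $\psi_S'\le\E\,\Phi_d'$. Thus
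\begin{equation}\label{sandwich}
a\psi_S'(0)\le\lambda_S\le a\psi_S'(y_*)\le a\rho^{d-1}.
\end{equation}

\subsection{The two rates}

Put $h_{r,n}=P^ny^r/r!$ and $U_{r,n}=h_{r,n}^{(r)}(y_*)$. Then $u_{r,n}=h_{r,n}^{(r)}(0)\le U_{r,n}$. Positivity of coefficients gives $u_{r,n+k}\ge u_{r,n}u_{r,k}>0$. By Fekete's lemma, $\gamma_r$ exists and $u_{r,n}\le e^{-\gamma_rn}$. We claim that
\begin{equation}\label{rates}
U_{r,n}=e^{-\gamma_rn+o(n)}.
\end{equation}
For $r=1$, this follows from $h_{1,n}'=\E\,\Phi_n'$ and Eq.~\eqref{dist}. Equation~\eqref{decay} gives $\gamma_1>0$.

For $r=2$, note that $P$ preserves odd nondecreasing functions. Since $(P\psi)'=F'\,P(\psi')$, it also preserves even convex functions. For such a function $\psi$,
\[
(P\psi)''=F'^2P(\psi'')+F''P(\psi')\ge F'^2P(\psi''),
\]
because $F''(y)$ and $P(\psi')(y)$ both have the sign of $y$. Iteration gives
\begin{equation}\label{convex}
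(P^k\psi)''(y)\ge\E\big[\Phi_k'(y)^2\psi''(\Phi_k(y))\big].
\end{equation}
In particular, $u_{2,n}\ge\E\,\Phi_n'(0)^2\ge u_{1,n}^2$. Also $y_*u_{2,n}\le h_{2,n}'(y_*)=\E[\Phi_n\Phi_n'](y_*)\le y_*U_{1,n}$. Hence $\gamma_1\le\gamma_2\le2\gamma_1$.

To prove Eq.~\eqref{rates} for $r=2$, we use an inequality of Lasota--Yorke type for $V_n=h_{2,n}'''(y_*)$. Differentiating $h_{2,n+k}=\E\,h_{2,n}\circ\Phi_k$ three times, and using $|h_{2,n}'|\le y_*U_{2,n}$, gives
\begin{equation}\label{LY}
V_{n+k}\le\alpha_kV_n+B_kU_{2,n},\qquad\alpha_k=\E\,\Phi_k'(y_*)^3\le e^{o(k)}u_{2,k}.
\end{equation}
The bound on $\alpha_k$ uses $\Phi_k'\le1$ and Eqs.~\eqref{dist} and \eqref{convex}. Given $\delta\in(0,y_*)$, choose $j$ with $F_+^j(0)\ge y_*-\delta$. Keep only the all-plus composition in Eq.~\eqref{convex}, with $k=j$, $y=0$, and $\psi=h_{2,n}$. This yields
\begin{equation}\label{harnack}
U_{2,n}\le h_{2,n}''(y_*-\delta)+\delta V_n\le B_\delta u_{2,n+j}+\delta V_n .
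\end{equation}
For $\delta\le\alpha_k/B_k$, the last two inequalities give $V_{n+k}\le2\alpha_kV_n+B_k'e^{-\gamma_2n}$. Hence
\[
\limsup_nV_n^{1/n}\le\max\{(2\alpha_k)^{1/k},e^{-\gamma_2}\}.
\]
Letting $k\to\infty$ and using Eq.~\eqref{harnack} once more proves Eq.~\eqref{rates}.

\subsection{Proof of Lemma~\ref{lem1}}

Put $n_1=d_1$ and $n_j=d_j-d_{j-1}-1$ for $j\ge2$. Then
\[
\psi_S=P^{n_D}QP^{n_{D-1}}\cdots QP^{n_1}y .
\]
The factor $P^{n_j}$ acts on an odd function for odd $j$ and on an even function for even $j$.

For the upper bound, use the seminorm $\nu(\psi)=\psi'(y_*)+\psi''(y_*)$ on $\mathcal P$. The chain rule gives $\nu(Q\psi)\le B\nu(\psi)$. It also gives $|\Phi_n''|\le Bn\Phi_n'$, so that $\nu(P^n\psi)\le B(n+1)U_{1,n}\nu(\psi)$. If $\psi\in\mathcal P$ is even, then $\psi''(y_*)y^2/2-\psi$ is even and convex, and it remains so under $P^n$. Therefore $(P^n\psi)''(y_*)\le U_{2,n}\psi''(y_*)$, and $\nu(P^n\psi)\le(1+y_*)U_{2,n}\nu(\psi)$. Multiplying these bounds and using Eqs.~\eqref{sandwich} and \eqref{rates} gives the upper estimate.

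For the lower bound, we have $Py=F$, $Qy^2=2aF$, and $Qy^3=3aF^2+a^3$. Hence
\[
P^nF=P(P^ny)\succeq u_{1,n}F,\qquad QF\succeq B^{-1}y^2,\qquad P^ny^2\succeq u_{2,n}y^2 .
\]
Start from $P^{n_1}y=P^{n_1-1}F$ and apply these relations in turn. We obtain
\[
\psi_S'(0)\ge B^{-D}u_{1,n_1-1}u_{2,n_2}u_{1,n_3}\cdots u_{1,n_D},
\]
and Eq.~\eqref{sandwich} completes the proof.

\subsection{Proof of Lemma~\ref{lem2}}

The eigenvalues sum to $F_+^T(0)\le y_*$. We distinguish three cases.

{\it Noisy or chaotic networks.} If $\sigma_n>0$ or $F'(q)>1$, then $y_*<q$. Thus $q-y_*\le\tau_M\le q$, and $\beta=1$.

{\it Critical networks.} If $\sigma_n=0$ and $F'(q)=1$, then $y_*=q$. For $n\le T$,
\[
\sum_{S\subset[0,n)}\lambda_S=\E\,F_+^n(\Phi_{T-n}(0))\le q-\tfrac12\{q-F_+^n(0)\},
\]
since $\Phi_{T-n}(0)$ has a symmetric distribution. By convexity, $q-F_+^n(0)\ge q\prod_{j<n}F'(F_+^j(0))=e^{-o(n)}$. Each remaining eigenvalue is at most $a\rho^{n-1}$, so $\tau_M\ge e^{-o(n)}-Ma\rho^{n-1}$. Taking $n=\lceil2\log M/\log(1/\rho)\rceil$ gives $\tau_M=M^{o(1)}$, and again $\beta=1$.

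{\it Noise-free ordered networks.} Now $y_*=q$ and $m=F'(q)<1$. For a finite word $W$ in $P,Q$, put $w(W)=(Wy)'(0)$. Since $P+Q$ is composition with $F_+$,
\begin{equation}\label{words}
\sum_{|W|=n}w(W)\le m^n,\qquad w(W'W)\ge w(W')w(W).
\end{equation}
Let $\mathcal N(x)$ count the words with $w\ge e^{-x}$. They have length at most $Bx$, so concatenation gives $\mathcal N(kx)\ge\{\mathcal N(x)/(1+Bx)\}^k$. As $\mathcal N$ is nondecreasing, $p=\lim x^{-1}\log\mathcal N(x)$ exists. Both $PPP$ and $QQP$ have positive weight, so $p>0$. For $\theta\in(0,1)$, H\"older's inequality and Eq.~\eqref{words} give
\[
\mathcal N(x)\le e^{\theta x}\sum_n(2^{1-\theta}m^\theta)^n .
\]
The series converges for $\theta$ close to one, so $p<1$.

We next compare $\mathcal N(x)$ with the number of eigenvalues at least $e^{-x}$. Nonempty sets $S$ correspond bijectively to the words that define $\psi_S$. By Eq.~\eqref{sandwich}, the number of such eigenvalues is therefore at least $e^{(p-o(1))x}$ when $T\ge Bx$.

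Conversely, suppose $\lambda_S\ge e^{-x}$, and write $\psi_S=\sum_k\psi_ky^k$. We have $\psi_S\preceq F_+^d$, where $d=\max S$. Each derivative of $F_+^d$ at $q$ is bounded uniformly in $d$, by the chain rule, induction on its order, and $m<1$. Hence $\sum_{k>n}k\psi_kq^{k-1}\le B_rn^{-r}$ for every $r$. Fix $\delta>0$, and put
\[
n=\lceil e^{\delta x}\rceil,\qquad j=\lceil\log n/\log(1/m)\rceil .
\]
For large $x$, Eq.~\eqref{sandwich} gives $\sum_{k\le n}k\psi_kq^{k-1}\ge e^{-x}/(2a)$. Since $F_+^j(0)\ge q(1-m^j)\ge q(1-1/n)$, it follows that $\psi_S'(F_+^j(0))\ge e^{-x}/(8a)$. Thus
\[
\sum_{|W'|=j}(W'\psi_S)'(0)=(\psi_S\circ F_+^j)'(0)\ge F'(0)^je^{-x}/(8a).
\]
For large $x$, one of these $2^j$ extensions has weight at least $e^{-(1+B\delta)x}$. Distinct sets give distinct extensions, because $j$ is the same for all of them. Since $\delta$ is arbitrary, at most $e^{(p+o(1))x}$ eigenvalues are at least $e^{-x}$, uniformly in $T$.

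Put $\beta=1/p>1$. We have shown that $\lambda_j\le j^{-\beta+o(1)}$ for all $T$, and that $\lambda_{2M}\ge M^{-\beta-o(1)}$ for $T\ge B\log M$. Finally,
\[
\tau_M=\{q-F_+^T(0)\}+\sum_{j>M}\lambda_j,\qquad 0\le q-F_+^T(0)\le qm^T .
\]
This gives $\tau_M=M^{1-\beta+o(1)}$ for $T\ge B\log M$.

\section{ANALYSIS FOR GAUSSIAN INPUTS}\label{appC}

We apply the sum and product rules for reproducing kernels~\cite{Aronszajn1950} to Eq.~\eqref{kernel}. They give $|s_t|_t\le1$ and, for odd $k$ and $h_1,\dots,h_k\in\cH_t$,
\begin{equation}\label{product}
\big|b_k(q_t)h_1\cdots h_k\big|_{t+1}\le\frac{\sqrt{k!}}{g}\prod_i|h_i|_t .
\end{equation}

\subsection{Proof of Lemma~\ref{lem3}}

{\it Lower bound on the spectrum.} The operator $K$ commutes with the sign flip of each input. It therefore preserves each sector of functions with prescribed parities in the individual inputs.

Let $t_0=T-2n\ge2$, and start with $h=b_1(q_{t_0-1})s_{t_0-1}\in\cH_{t_0}$. Pass from $\cH_t$ to $\cH_{t+2}$ by replacing $h$ with either
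\[
b_1(q_{t+1})b_1(q_t)\,h\qquad\text{or}\qquad b_3(q_{t+1})b_1(q_t)^2\,h\,s_ts_{t+1}.
\]
After $n$ choices, we have $2^n$ functions in distinct sectors, each with $|h|_T\le B^n$ by Eq.~\eqref{product}. With probability at least $B^{-n}$, all inputs from time $t_0-1$ onward have modulus in $[1,2]$. On this event the variances lie in a fixed compact subset of $(0,\infty)$, so $|h|\ge B^{-n}$. Each of these sectors thus contains an eigenvalue at least $\|h\|^2/|h|_T^2\ge B^{-n}$. Taking $M<2^n\le2M$ and using $\tau_M\ge\lambda_{M+1}$ proves the first assertion.

{\it Forgetting of the variance.} Put $\bar R=\sigma_n^2+g^2$. Concavity of $\phi$ gives $0\le qR'(q)\le R(q)\le\bar R$. The map $\log q\mapsto\log(s^2+R(q))$ therefore has Lipschitz constant at most $\bar R/(s^2+\bar R)<1$. Restart the variance recursion from $q_0$ at time $T-d$, and call the result $\tilde q_t$. After one step, the logarithms of $q_t$ and $\tilde q_t$ differ by at most $\log(1+\bar R/s_{T-d+1}^2)$, which is square integrable. The subsequent contraction factors are independent. Since $|R(q)-R(\tilde q)|\le\bar R|\log(q/\tilde q)|$, we obtain
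\begin{equation}\label{qforget}
\|q_t-\tilde q_t\|\le B\rho^{\,t-T+d}\qquad(t>T-d).
\end{equation}

{\it Forgetting of the covariance.} Let $s,s'$ be independent. For $t\ge2$, Eq.~\eqref{kernel} maps the correlation $K_{t-1}/\sqrt{q_{t-1}q'_{t-1}}$ to $K_t/\sqrt{q_tq_t'}$ by a nonconstant holomorphic function on the unit disk, continuous up to the boundary. By the Cauchy--Schwarz inequality, its modulus is at most
\[
\frac{|s_ts_t'|+\sqrt{R(q_{t-1})R(q'_{t-1})}}{\sqrt{q_tq_t'}}\le\min\Big\{1,\ \frac{|s_t'|}{\sqrt{R(q'_{t-1})}}+\frac{\sqrt{\bar R}}{|s_t|}\Big\}.
\]
Call step $t$ good if $|s'_{t-1}|\ge1$, $|s_t'|\le\sqrt{R(1)}/4$, and $|s_t|\ge4\sqrt{\bar R}$. At a good step, the modulus is at most $1/2$. By the Schwarz--Pick lemma, no step increases hyperbolic distance, and a good step multiplies it by at most $1/2$. Any two correlations therefore differ by at most $B2^{-j}$ after $j$ good steps. Alternate steps are good independently, with a fixed positive probability. If $K^{(n)}$ is obtained by resetting $K_{T-n}$ to zero, the Cauchy--Schwarz inequality and the bounded moments of $q_T$ give $\|K-K^{(n)}\|_{\rm HS}\le B\rho^n$.

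For $n<d$, let $\tilde K^{(n)}$ use the same reset together with the variances $\tilde q,\tilde q'$. The Lipschitz property stated in Appendix~\ref{appA} and Eq.~\eqref{qforget} give $\|K^{(n)}-\tilde K^{(n)}\|_{\rm HS}\le B^{n+1}\rho^{d-n}$. Choose $n$ to be a sufficiently small fixed fraction of $d$. Then $\|K-\tilde K^{(n)}\|_{\rm HS}\le B\rho^d$. The kernel $\tilde K^{(n)}$ involves only delays less than $d$, so it annihilates every task whose largest delay is $d$. This proves the second assertion.

\subsection{Two positive identities}

Assume (H1) or (H2), and put $\delta_t=q_t-q_*$. Since $R(q_*)=q_*=q_0$,
\begin{equation}\label{delta}
\delta_{t+1}=s_{t+1}^2+R(q_t)-R(q_*),\qquad s_t^2\le\delta_t\le s_t^2+g^2\quad(t\ge1).
\end{equation}
In both settings, $\phi'(x)=\int\cos(\xi x)\,\pi(d\xi)$ for a probability measure $\pi$, which has all moments because $\phi'$ is smooth. For odd $k$, it follows that $b_k$ has constant sign and
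\[
|b_k(q)|=\int\xi^{k-1}e^{-q\xi^2/2}\,\pi(d\xi)>0 .
\]
Write $q=q_*+\delta$ and expand $e^{\delta\xi^2/2}$. This gives the first identity:
\begin{equation}\label{unity}
1=\sum_{n\ge0}p_n,\qquad p_n=\frac{|b_{k+2n}(q)|\,\delta^n}{2^nn!\,|b_k(q_*)|},\qquad
\sum_nnp_n=\frac{|b_{k+2}(q_*)|}{2|b_k(q_*)|}\,\delta .
\end{equation}

For the second identity, put $k^\pm=k$ for odd $k$ and $k^\pm=k\pm1$ for even $k$. We claim that
\begin{equation}\label{pair}
R(q)-R(q_*)=\sum_{k\ge1}r_k|b_{k^-}(q)b_{k^+}(q)|\,\delta^k,\qquad 0\le r_k\sqrt{k^-!\,k^+!}\le B^k .
\end{equation}
We also claim that the function
\begin{equation}\label{mu}
\mu(q)=\sum_kk\,r_k|b_{k^-}(q)b_{k^+}(q)|\,\delta^{k-1}
\end{equation}
is bounded and nonincreasing on $[q_*,\infty)$, with $\bar\mu:=\langle\mu(q_*+s_1^2)\rangle<1$.

Under (H2), Mehler's formula gives Eq.~\eqref{pair} with $r_k=g^2/k!$ for odd $k$ and $r_k=0$ otherwise. Then $\mu(q)=g^2\E\,\phi'(\sqrt qZ)^2$, which has the claimed properties.

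Under (H1), put $v=2/\pi$. Gaussian integration gives, for odd $k$,
\[
|b_k(q)|=\sqrt v\,(k-2)!!\,(v+q)^{-k/2},\qquad R(q)=\sigma_n^2+g^2v\arcsin\frac{q}{v+q}.
\]
With $w=\delta/(v+q)$ and $w_*=q_*/(v+q_*)$, we have $q/(v+q)=w_*+(1-w_*)w$. Hence
\[
R(q)-R(q_*)=\Psi(w):=g^2v\{\arcsin(w_*+(1-w_*)w)-\arcsin w_*\}=\sum_{k\ge1}\Psi_kw^k,
\]
where $0\le\Psi_k\le g^2$. This is Eq.~\eqref{pair} with $r_k=\Psi_k/\{v\,(k^--2)!!\,(k^+-2)!!\}$, and the bound on $r_k$ follows from $\sqrt{k!}\le k\,(k-2)!!$. Furthermore,
\[
\mu(q)=\frac{\Psi'(w)}{v+q}=\frac{g^2v^2}{(v+q_*)\sqrt{v^2+2vq}} .
\]
This function is strictly decreasing, and $\mu(q_*)=R'(q_*)\le1$ because $q_*$ is the largest fixed point of the bounded function $R$. The claims follow.

\subsection{Expansion of the excess variance}

We construct countable families $h_\alpha,h_\alpha'\in\cH_t$, with numerical costs $n_\alpha\ge0$, such that
\begin{equation}\label{pairres}
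\delta_t=\sum_\alpha h_\alpha h_\alpha',\qquad h_\alpha h_\alpha'\ge0,\qquad\sum_\alpha e^{-n_\alpha}|h_\alpha|_t|h_\alpha'|_t\le1 .
\end{equation}
Write $\Delta_t=\sum_\alpha n_\alpha h_\alpha h_\alpha'$. For $t=1$, take the single pair $(s_1,s_1)$ with cost $1$.

To pass from $t$ to $t+1$, insert Eq.~\eqref{pairres} into each of the $k$ factors $\delta_t$ in Eq.~\eqref{pair}. Every resulting term contains $2k=k^-+k^+$ elements of $\cH_t$. Divide them into groups of sizes $k^-$ and $k^+$, and attach the factors $|b_{k^\pm}(q_t)|$. By Eq.~\eqref{product}, the term is a product of two elements of $\cH_{t+1}$. The product of their norms is at most $B^k$ times the product of the original norms.

Assign this term the cost $B'k+n_{\alpha_1}+\dots+n_{\alpha_k}$. For a large constant $B'$, these terms contribute at most $1/2$ to the last sum in Eq.~\eqref{pairres}. Add the pair $(s_{t+1},s_{t+1})$ with cost $1$. By Eq.~\eqref{delta}, this gives Eq.~\eqref{pairres} at time $t+1$, with
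\begin{equation}\label{Delta}
\Delta_{t+1}=s_{t+1}^2+\mu(q_t)\,(B'\delta_t+\Delta_t).
\end{equation}

We need the mean of $\Delta_t$ under the probability density $\chi_S^2$. Under this density, the inputs remain independent, and each has either its original law or that law reweighted by $s^2/\sigma_s^2$. In both cases the mean of $s^2$ is at most $3\sigma_s^2$. The mean of $\mu(q_*+s^2)$ is at most $\bar\mu$, because $\mu$ is nonincreasing. Moreover, $\mu(q_t)\le\mu(q_*+s_t^2)$, and $\Delta_t-s_t^2$ does not depend on $s_t$. Thus $\ell_t=\langle\chi_S^2(\Delta_t-s_t^2)\rangle$ satisfies $\ell_1=0$ and $\ell_{t+1}\le B+\bar\mu\ell_t$. We conclude that
\begin{equation}\label{meancost}
\sup_{t,S}\big\langle\chi_S^2(1+\delta_t+\Delta_t)\big\rangle\le B .
\end{equation}

\subsection{Proof of Lemma~\ref{lem4}}

A {\it resolution} of a function $f$ at time $t$ is a countable family $h_\alpha=p_\alpha f\in\cH_t$, with numerical costs $n_\alpha\ge0$, such that
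\[
p_\alpha(s)\ge0,\qquad\sum_\alpha p_\alpha(s)=1,\qquad\sum_\alpha e^{-n_\alpha}|h_\alpha|_t\le1
\]
almost surely. Its {\it mean cost} is the function $\bar n(s)=\sum_\alpha n_\alpha p_\alpha(s)$. The input $s_t$ has a one-term resolution at time $t$ with cost zero.

Let $k\in\{1,3\}$, and suppose that $f_1,\dots,f_k$ have resolutions at time $t$ with mean costs $\bar n_1,\dots,\bar n_k$. We claim that their product has a resolution at time $t+1$ with mean cost at most
\begin{equation}\label{step}
\bar n_1+\dots+\bar n_k+B(1+\delta_t+\Delta_t).
\end{equation}
Multiply $f_1\cdots f_k$ by the identity \eqref{unity} at $q=q_t$. Expand each $f_i$ by its resolution and each factor $\delta_t$ by Eq.~\eqref{pairres}. Every term is a nonnegative multiple of $f_1\cdots f_k$. A term arising from $p_n$ is a constant times $b_{k+2n}(q_t)$ times a product of $k+2n$ elements of $\cH_t$. By Eq.~\eqref{product}, its norm is at most the product of their norms times
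\[
\frac{\sqrt{(k+2n)!}}{g\,2^nn!\,|b_k(q_*)|}\le B(k+2n)^{k/2}.
\]
Assign it the sum of the costs of its factors plus $B''(1+n)$. For a large constant $B''$, this defines a resolution. Its mean cost is
\[
\sum_i\bar n_i+B''+\Big(B''+\frac{\Delta_t}{\delta_t}\Big)\sum_nnp_n,
\]
so Eq.~\eqref{unity} proves the claim.

Now write $\sigma_s^D\chi_S=s_{t_1}\cdots s_{t_D}$ with $T-d\le t_1<\dots<t_D\le T-1$. Carry $s_{t_1}$ forward by applying the claim with $k=1$. From time $t_2$, carry $s_{t_2}$ forward separately. At time $t_3$, combine both with $s_{t_3}$ using $k=3$. Repeat this procedure with each subsequent pair of inputs, and carry the full product to time $T$. The claim is used at most twice per time step. We obtain a resolution of $\sigma_s^D\chi_S$ with
\[
\bar n\le2B\sum_{t=T-d}^{T-1}(1+\delta_t+\Delta_t).
\]
By Eq.~\eqref{meancost}, $\langle\chi_S^2\bar n\rangle\le Bd$.

Finally, put $h=\sigma_s^{-D}\sum_{n_\alpha\le n}h_\alpha$. The series converges absolutely in $\cH_T$, and $|h|_T\le\sigma_s^{-D}e^n\le B^de^n$. Positivity and Markov's inequality give
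\[
|h|\le|\chi_S|,\qquad|\chi_S-h|\le|\chi_S|\min\{1,\bar n/n\}.
\]
Therefore $\|\chi_S-h\|^2\le\langle\chi_S^2\bar n\rangle/n\le Bd/n$, which proves the lemma.

\end{document}
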